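# When Is Over-the-Air FedAvg an Exact Posterior Sampler?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless federated averaging Langevin dynamics (WFALD) lets devices update a particle locally and lets a noisy channel average the results. Its samples are in general biased, however high the signal-to-noise ratio. This paper asks whether a different local update could remove the bias. We allow arbitrary local computation and shared randomness, with $K\ge4$ devices running the same program. Consider any class of strongly convex local costs that is closed under translations and linear tilts. With aggregation noise of variance $\sigma^2>0$, we prove that exact sampling is possible if and only if every sub-posterior is a location mixture of Gaussians of variance $K\sigma^2$. A similar criterion holds without noise. Probit regression can be sampled exactly up to a sharp noise level. For $K\ge6$, logistic regression cannot, even on a noiseless channel. Finally, on general smooth strongly convex costs, every local update needs $\tilde\Omega(\varepsilon^{-1/12})$ rounds to reach total variation error $\varepsilon$.

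## I. Introduction

*Federated averaging* (FedAvg) suits wireless systems because the server needs only the sum of the messages, which a multiple access channel computes for free. *Federated averaging Langevin dynamics* (FALD) [2], [3] uses this architecture for Bayesian learning. Building on *channel-driven sampling* [4], Zhang, Liu, Simeone and Zhu [1] introduced a wireless version, WFALD, in which the channel supplies part of the Monte Carlo noise. At high signal-to-noise ratio (SNR), WFALD performs as well as noiseless FALD. Their bound nevertheless retains an error floor due to discretization, mini-batches and client drift.

Work on this floor has proceeded one algorithm at a time. For Wasserstein error $\varepsilon$, FALD and its Hamiltonian variant use $\tilde O(1/\varepsilon)$ rounds [3], [5]. A recent scheme with control variates uses $\tilde O(\varepsilon^{-2/3})$ [6]. The lower bounds in [3], [5] apply to the algorithms of those papers, on Gaussian targets. They leave open whether a better local update could match the polylogarithmic dependence on $1/\varepsilon$ of centralized Metropolis samplers [7].

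We therefore keep the architecture of [1], leave the local update free, and ask for which models averaging can be exact. The contributions are as follows.

- **Characterization:** We give a necessary and sufficient condition for exact sampling at every noise level (Theorem 1). The key step shows that exactness forces the form of the local update (Proposition 1).
- **Convergence analysis:** When the condition holds on a noisy channel, there is a sampler with a dimension-free linear rate and no error floor (Theorem 2). For general smooth strongly convex costs, no local update achieves polylogarithmic dependence on $1/\varepsilon$ (Theorem 3).
- **Regression models:** We find the exact noise threshold for probit regression and rule out logistic regression (Theorem 4).

The converses, which cover all local updates, are the new part. The matching sampler is a data augmentation scheme. It has the form of the split Gibbs samplers of [8], [9], but it deconvolves each sub-posterior where those samplers blur it. For probit regression it combines the augmentations of [10] and [11], and a comparable rate for the centralized probit sampler is proved in [12].

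## II. System Model

### A. Learning Problem

Device $k\in\{1,\dots,K\}$ holds data $\mathcal D_k$ and the local cost $f_k(\theta)=-\log p(\mathcal D_k|\theta)-\frac1K\log p(\theta)$ on $\mathbb R^d$. Its *sub-posterior* is proportional to $e^{-f_k}$. The target is the global posterior

$$p^\star\propto e^{-F},\qquad F=\sum_{k=1}^K f_k. \tag{1}$$

The protocol is designed for a known class $\mathcal F$ containing the local costs.

### B. Averaging Samplers

In each round, all devices know the current particle $\theta=\theta^{[s]}$ and a fresh shared seed $\omega$. The law of the seed is fixed and does not depend on the data. Write $w=(\theta,\omega)$.

A *local rule* assigns an arbitrary Markov kernel $Q_f(\cdot|w)$ to each $f\in\mathcal F$. Given $w$, the devices independently draw $x_k\sim Q_{f_k}(\cdot|w)$, and the next particle is

$$\theta^{[s+1]}=\frac1K\sum_{k=1}^Kx_k+\sigma z,\qquad z\sim\mathcal N(0,I). \tag{2}$$

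We call this chain an *averaging sampler* and write $p^{[s]}$ for the law of $\theta^{[s]}$. The rule may depend on $K$, $\sigma$ and $\mathcal F$. It is the same at all devices and in all rounds.

FALD, observed at its aggregation times, is an example. The seed carries the number of local steps and any common noise, while $Q_f$ includes the mini-batches and private noise. Protocols that carry control variates between rounds are outside the model.

**Definition 1.** The sampler is *exact* on $\mathcal F$ if $p^{[s]}\to p^\star$ in total variation (TV) for all $f_1,\dots,f_K\in\mathcal F$ and all initial densities.

### C. Communication Model

As in [1], the devices invert their channels and transmit $x_k$ uncoded with a common gain $\alpha$. The downlink is noiseless. Receiver noise of variance $N_0$ then gives (2) with

$$\sigma^2=N_0/(\alpha K)^2. \tag{3}$$

We hold $\alpha$ fixed. The model thus includes WFALD with a fixed gain, but not the data-dependent reduction of the gain that [1] uses to meet a peak power constraint. The case $\sigma=0$ is a noiseless channel.

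### D. Assumptions on the Local Cost Function

**Assumption 1 (Strong Convexity).** Every $f\in\mathcal F$ is finite and $\mu$-strongly convex, with $\mu>0$.

**Assumption 2 (Invariance).** The class is nonempty. If $f\in\mathcal F$, then every translate $f(\theta-u)$ and every tilt $f(\theta)-a\cdot\theta$ belongs to $\mathcal F$.

The class defined by the smoothness and convexity assumptions of [1] satisfies both. We do not assume bounded gradients.

## III. Exact Over-the-Air FedAvg

### A. Characterization

**Definition 2.** A cost $f$ is *completely $L$-smooth* if, for some positive measure $m_f$,

$$e^{-f(\theta)}=\int e^{-L\|\theta-\chi\|^2/2}\,m_f(d\chi). \tag{4}$$

Equivalently, $h=e^{L\|\theta\|^2/2-f}$ is a *Laplace transform*. By this we mean a function $\int e^{\theta\cdot x}m(dx)$, with $m\ge0$, that is finite everywhere.

The usual bound $\nabla^2f\preceq LI$ says that $h$ is log-convex, that is, that all $2\times2$ matrices $[h(\theta_i+\theta_j)]$ are positive semidefinite. Complete smoothness asks the same for matrices of every size [13]. It implies that $e^{-f}$ extends to an entire function.

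**Theorem 1.** *Let $K\ge4$ and let Assumptions 1–2 hold.*

*(a) For $\sigma>0$, an exact averaging sampler exists if and only if every $f\in\mathcal F$ is completely $1/(K\sigma^2)$-smooth.*

*(b) For $\sigma=0$, one exists if and only if there are a basis $e_1,\dots,e_d$ and a finite $L$ such that $s\mapsto f(y+se_i)$ is completely $L$-smooth on $\mathbb R$ for all $f\in\mathcal F$, $y\in\mathbb R^d$ and $i$.*

When $\sigma>0$, it is immediate from (2) that an invariant law is a Gaussian convolution. That observation concerns only the sum of the costs, and it says nothing when $\sigma=0$. Theorem 1 shows that each device must absorb its own share of the noise. It also shows that the channel is not the main obstacle: for $d=1$, any such class that can be sampled exactly without noise can also be sampled exactly with some $\sigma>0$.

The converse rests on the following description of all exact rules.

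**Proposition 1.** *Under the hypotheses of Theorem 1, let the sampler be exact. There are a matrix $V(w)$ and a function $C(t,w)>0$, neither depending on the cost, such that for each $f\in\mathcal F$, almost every $w$ and all $t\in\mathbb R^d$,*

$$M_f(t,w):=\mathbb E_{x\sim Q_f(\cdot|w)}\,e^{t\cdot(x-\theta)/K}=C(t,w)\,e^{f(\theta)-f(\theta+V(w)t)}. \tag{5}$$

For differentiable $f$, taking the gradient at $t=0$ gives

$$\mathbb E[x\,|\,w]=\theta+K\nabla_t\log C(0,w)-KV(w)^{\mathsf T}\nabla f(\theta). \tag{6}$$

Thus an exact rule takes a single gradient step on average, however much it computes.

### B. Signal Design and Power Control

Suppose the costs are completely $L$-smooth and $KL\sigma^2\le1$. Device $k$ draws

$$\chi_k\sim e^{f_k(\theta)-L\|\theta-\chi\|^2/2}\,m_{f_k}(d\chi) \tag{7}$$

and transmits

$$x_k=\chi_k+\sqrt{1/L-K\sigma^2}\;\xi_k,\qquad \xi_k\sim\mathcal N(0,I). \tag{8}$$

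The draw (7) has mean $\theta-\nabla f_k(\theta)/L$ and covariance $(LI-\nabla^2f_k(\theta))/L^2$. It is a gradient step whose noise is reduced by the local curvature.

By (3), the condition $KL\sigma^2\le1$ reads

$$\alpha^2\ge N_0L/K. \tag{9}$$

At equality, the channel supplies all of the added noise in (8). If $L$ is the least valid constant for an invariant class and $K\ge4$, Theorem 1 shows that no rule is exact at a smaller gain.

### C. Convergence Analysis

Let $D$ denote relative entropy and $W_2$ the 2-Wasserstein distance.

**Theorem 2.** *Let $\mathcal F$ be the class of $\mu$-strongly convex, completely $L$-smooth costs, and let $KL\sigma^2\le1$. The sampler (7)–(8) is exact, and*

$$\frac{K\mu}{2}W_2^2(p^{[s]},p^\star)\le D(p^{[s]}\|p^\star)\le\Big(1-\frac\mu L\Big)^sD(p^{[0]}\|p^\star). \tag{10}$$

*Its stationary mean squared jump $\mathbb E\|\theta^{[s+1]}-\theta^{[s]}\|^2$ equals $2d/(KL)$. If $K\ge4$, no exact averaging sampler on $\mathcal F$ exceeds $4d/(KL)$.*

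Additional local work can therefore at most double the mean squared jump of an exact sampler. Under ordinary smoothness, even approximate sampling is slow.

**Theorem 3.** *Let $K\ge4$, $\sigma\ge0$ and $0<\mu<L$. Let $\mathcal F$ consist of the $C^\infty$ costs with $\mu I\preceq\nabla^2f\preceq LI$. Suppose an averaging sampler satisfies $\|p^{[s]}-p^\star\|_{\rm TV}\le\varepsilon$ for all $s\ge S$, all costs in $\mathcal F$ and all initial densities $p^{[0]}\le2p^\star$. Then, for $\varepsilon\le c$,*

$$S\ge c\,\varepsilon^{-1/12}\big(\log(1/\varepsilon)\big)^{-5/4}, \tag{11}$$

*where $c>0$ depends only on $K$ and $L/\mu$.*

The sampler may be tuned to $\varepsilon$. The hard costs have uniformly bounded gradient differences, so large heterogeneity is not the cause. For $\sigma=0$, one Langevin step per round achieves $\tilde O(\varepsilon^{-2})$ [14]. The optimal dependence on $1/\varepsilon$ is therefore polynomial. We do not claim that the exponent $1/12$ is sharp.

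## IV. Regression Models

Let the prior be $\mathcal N(0,I)$, and let each device hold $N\ge1$ covariate vectors $u_n$. Put $H=I/K+\sum_nu_nu_n^{\mathsf T}$.

In the linear regression model of [1], with responses $v_n$, the local cost is completely $L$-smooth whenever $H\preceq LI$. The draw (7) becomes

$$\chi=\theta-\frac1L\Big[\frac\theta K+\sum_nu_n(u_n\cdot\theta-\zeta_n)\Big]+\frac1L\,\mathcal N(0,LI-H), \tag{12}$$

with $\zeta_n=v_n$.

For binary regression with link $\Psi$, absorb each label into the sign of its covariate. The class of costs is then

$$f(\theta)=\frac{\|\theta\|^2}{2K}-\sum_{n=1}^N\log\Psi(u_n\cdot\theta),\qquad\|u_n\|\le1 .$$

This class does not satisfy Assumption 2, and the next result does not use that assumption.

**Theorem 4.** *(a) For the probit link, an exact averaging sampler exists if and only if $\sigma^2\le1/(KN+1)$. One is given by (8) and (12), with $L=N+1/K$ and independent $\zeta_n\sim\mathcal N(u_n\cdot\theta,1)$ conditioned to be positive.*

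*(b) For the logistic link and $K\ge6$, no exact averaging sampler exists for any $\sigma\ge0$.*

**Remark 1.** For $\sigma=0$, part (b) needs the devices to run the same program. Let $d=1$ and $|f_k'|<G$, and put $b=1/(KG)$. Let the seed name one device uniformly at random. That device moves the particle by $\pm b\,\mathrm{Exp}(1)$ with probabilities $(1\mp f_k'(\theta)/G)/2$, while the others send $\theta$.

The move has characteristic function $(1-ib^2\xi F'(\theta))/(1+b^2\xi^2)$, so integration by parts shows that $p^\star$ is invariant. This chain is the subsampled Zig-Zag process [15] observed at its proposal times. Working in the variable $\theta\sqrt{1+\theta^2}$ makes the derivatives of the logistic costs bounded, so the construction applies to them.

## V. Conclusion

We have determined when a local update makes over-the-air FedAvg an exact sampler, and how much channel noise it then tolerates. For general smooth costs, high accuracy in few rounds requires leaving this architecture, for example by keeping state, giving devices different roles, or letting the server do more than average. The cases $K=2,3$ and the optimal exponent in (11) remain open.

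## Appendix

### A. Proof of Proposition 1

Let the sampler be exact. Letting $s\to\infty$ shows that $p^\star$ is invariant. Let $dw$ be the product of Lebesgue measure and the law of the seed, and put $A_f(t,w)=e^{-f(\theta)}M_f(t,w)$. Comparing moment generating functions before and after a round gives

$$\int e^{t\cdot\theta+\sigma^2\|t\|^2/2}\prod_{k=1}^KA_{f_k}(t,w)\,dw=\int e^{t\cdot y}\prod_{k=1}^Ke^{-f_k(y)}dy<\infty. \tag{13}$$

Take all $f_k=f$ and rational $t$. By convexity, for almost every $w$ the function $M_f(\cdot,w)$ is finite everywhere, and hence entire.

Fix $f_0\in\mathcal F$ and define

$$R_f=A_f/A_{f_0},\quad r_f=e^{f_0-f},\quad \nu_t(dw)=e^{t\cdot\theta+\sigma^2\|t\|^2/2}A_{f_0}^K\,dw,\quad\rho_t(dy)=e^{t\cdot y-Kf_0(y)}dy.$$

Giving the cost $f_0$ to $K-j$ devices in (13), we obtain

$$\int R_{f_1}\cdots R_{f_j}\,d\nu_t=\int r_{f_1}\cdots r_{f_j}\,d\rho_t,\qquad 0\le j\le K. \tag{14}$$

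The next lemma does not use Assumption 2. Its proof is the squaring argument familiar from truncated moment problems [16].

**Lemma 1 (Transfer of Identities).** *Let $q$ be a real polynomial of degree at most $K/2$ with $q(r_{f_1},\dots,r_{f_m})\equiv0$. Then, for almost every $w$, $q(R_{f_1},\dots,R_{f_m})=0$ for all $t$.*

*Proof.* Expanding $q^2$ and applying (14) gives $\int q(R)^2d\nu_t=0$. The measure $\nu_t$ is equivalent to $dw$. Apply this for rational $t$ and use continuity in $t$. ∎

We first identify the response to tilts. Write $R_a$ and $M_a$ for the quantities attached to the cost $f_0-a\cdot\theta$, for which $r_a(y)=e^{a\cdot y}$. Since $K\ge4$, Lemma 1 gives $R_aR_b=R_{a+b}$ for all $a,b\in\mathbb Q^d$. As $R_a>0$, there is a vector $T=T(t,w)$ with $R_a=e^{a\cdot T}$. Equivalently,

$$\log M_a=\log M_0+a\cdot(T-\theta).$$

The left side is convex in $t$ for every rational $a$. Divide by $\|a\|$ and let $a$ tend to infinity in both directions along each axis. It follows that each coordinate of $T-\theta$ is both convex and concave in $t$. It vanishes at $t=0$, so $T=\theta+V(w)t$.

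Now let $f\in\mathcal F$. By (14), $\int R_fe^{a\cdot T}d\nu_t=\int r_fe^{a\cdot y}d\rho_t$ for all rational $a$. By uniqueness of Laplace transforms, $T$ maps the measure $R_f\nu_t$ to $r_f\rho_t$. In particular, it maps $\nu_t$ to $\rho_t$. These two facts and (14) give

$$\int R_f\,r_f(T)\,d\nu_t=\int r_f(T)^2d\nu_t=\int r_f^2\,d\rho_t=\int R_f^2\,d\nu_t .$$

Hence $\int(R_f-r_f(T))^2d\nu_t=0$. By continuity in $t$, this proves (5) with $C=A_{f_0}e^{f_0(T)}$. ∎

We record three consequences. Put $J=C^K\exp(\sigma^2\|t\|^2/2-t\cdot Vt)$, so that $J\,dw=e^{-t\cdot T+Kf_0(T)}\nu_t(dw)$. Then $T$ maps $J\,dw$ to Lebesgue measure.

On the set $\{\|\theta\|\le R,\ \|V\|\le R\}$ we have $\|T\|\le R(1+\|t\|)$. The integral of $J$ over this set is therefore $O((1+\|t\|)^d)$. By Tonelli's theorem,

$$\int J(t,w)(1+\|t\|)^{-2d-1}dt<\infty\quad\text{for almost every }w. \tag{15}$$

By (5), the jump $\Delta=\theta^{[s+1]}-\theta$ satisfies

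$$\mathbb E[e^{t\cdot\Delta}|w]=J\exp\big(t\cdot Vt+F(\theta)-F(\theta+Vt)\big). \tag{16}$$

Multiplying by $e^{-F(\theta)-t\cdot Vt}$ and integrating gives, in stationarity,

$$\mathbb E\,e^{t\cdot\Delta-t\cdot Vt}=1. \tag{17}$$

### B. Proof of Theorem 2

Let $\Pi$ be the law of $(\theta,\chi_1,\dots,\chi_K)$ proportional to

$$d\theta\prod_ke^{-L\|\theta-\chi_k\|^2/2}m_{f_k}(d\chi_k).$$

Its $\theta$-marginal is $p^\star$. Given $\theta$, the $\chi_k$ are independent with laws (7). Given $\chi=(\chi_k)$, the law of $\theta$ is $\mathcal N(\frac1K\sum_k\chi_k,\,I/(KL))$.

The total Gaussian noise in (2) and (8) has variance $(1/L-K\sigma^2)/K+\sigma^2=1/(KL)$. A round is therefore a Gibbs sweep for $\Pi$. In stationarity, consecutive particles are independent given $\chi$, so the mean squared jump is $2d/(KL)$.

The contraction follows the entropic stability method of [17]. We use the fact that the $K\mu$-strongly log-concave law $p^\star$ satisfies [18]

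$$\frac{K\mu}2W_2^2(p,p^\star)\le D(p\|p^\star)\le\frac1{2K\mu}\mathbb E_p\|\nabla\log(p/p^\star)\|^2. \tag{18}$$

Write $D_s=D(p^{[s]}\|p^\star)$ and assume it is finite. The pair $(\theta^{[s+1]},\chi)$ has law $u(\chi)\Pi$ for some density $u$. Let $\delta(\theta)$ be the relative entropy of the conditional law of $\chi$ given $\theta$ under $u\Pi$ with respect to that under $\Pi$. The chain rule and data processing give

$$D_{s+1}+\mathbb E\,\delta(\theta^{[s+1]})=D(u\Pi\|\Pi)\le D_s .$$

Put $Y=L\sum_k\chi_k$ and $v=p^{[s+1]}/p^\star=\mathbb E_\Pi[u|\theta]$. Differentiation gives

$$\nabla\log v=\mathbb E_{u\Pi}[Y|\theta]-\mathbb E_\Pi[Y|\theta].$$

Also $\log\mathbb E_\Pi[e^{t\cdot Y}|\theta]=\psi(\theta+t)-\psi(\theta)$, where $\psi=KL\|\theta\|^2/2-F$ has Hessian at most $K(L-\mu)I$. The variational formula for relative entropy then yields

$$t\cdot\nabla\log v\le\delta+K(L-\mu)\|t\|^2/2\quad\text{for all }t.$$

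Thus $\|\nabla\log v\|^2\le2K(L-\mu)\delta$. By (18), $D_{s+1}\le(L/\mu-1)(D_s-D_{s+1})$, which proves (10). Exactness follows from Pinsker's inequality, because densities of finite relative entropy are dense in TV among all densities.

For the last claim, the class satisfies Assumption 2 and contains $L\|\theta\|^2/2$. Give this cost to all devices. By (16) and Jensen's inequality, for fixed $w$,

$$J\ge\exp\big(KL\|Vt\|^2/2-t\cdot Vt-O(\|t\|)\big).$$

By (15), the quadratic form in the exponent is nowhere positive. Hence $\|Vt\|\le2\|t\|/(KL)$. For any costs in the class, (17) now gives $\mathbb Ee^{t\cdot\Delta}\le e^{2\|t\|^2/(KL)}$. Therefore $\mathbb E\|\Delta\|^2\le4d/(KL)$. ∎

### C. Proof of Theorem 1

*Sufficiency.* Part (a) follows from Theorem 2. For (b), let the seed choose $i$ uniformly, and run the one-dimensional rule (7)–(8) on the line through $\theta$ in direction $e_i$. This preserves the conditional law of $p^\star$ on that line.

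After any $s\ge d$ rounds, the transition law dominates a measure with an everywhere positive density. The chain is thus irreducible and aperiodic. Such a chain converges in TV to its invariant law from almost every point [19, Theorem 1].

*Necessity.* Laplace transforms are closed under positive combinations, products and affine substitutions. By the continuity theorem, they are also closed under pointwise limits that are finite everywhere.

**Lemma 2 (Averaging over Translates).** *Let $c,h>0$ be continuous on $\mathbb R^m$, with $\int c(u)e^{-L\|u\|^2/2}du<\infty$. If $y\mapsto c(y)h(y-u)$ is a Laplace transform for every $u$, then so is $h(y)e^{L\|y\|^2/2}$.*

*Proof.* For each $u$, the function $y\mapsto c(y+u)h(y)e^{-Lu\cdot y-L\|u\|^2/2}$ is a Laplace transform. So is its integral over $u$, by taking limits of Riemann sums. That integral equals $h(y)e^{L\|y\|^2/2}\int c(u)e^{-L\|u\|^2/2}du$. ∎

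Choose a countable subset of $\mathcal F$ that is dense for locally uniform convergence. Fix $w$ at which (15) holds and (5) holds on this subset. Almost every $w$ qualifies. Taking limits,

$$t\mapsto C(t,w)e^{-f(\theta+Vt)}\ \text{ is a Laplace transform for every }f\in\mathcal F. \tag{19}$$

*(a)* Since $F$ is bounded below, (16) and Jensen's inequality give

$$J\ge\exp\big(\sigma^2\|t\|^2/2-t\cdot Vt-O(1+\|t\|)\big).$$

If $V$ were singular, then $t\cdot Vt=O(\|t\|)$ within distance one of its kernel, contradicting (15). So $V$ is invertible.

Put $y=\theta+Vt$ and $c(y)=C(t,w)$. Since $t\cdot Vt-\sigma^2\|t\|^2/2\le\|Vt\|^2/(2\sigma^2)$,

$$c(y)\le(1+J)\exp\big(\|y-\theta\|^2/(2K\sigma^2)\big).$$

By (15), $c(y)e^{-L\|y\|^2/2}$ is integrable for every $L>1/(K\sigma^2)$. Apply (19) to the translates of $f$, and then Lemma 2 with $h=e^{-f}$. This shows that $f$ is completely $L$-smooth. Finally, let $L\downarrow1/(K\sigma^2)$.

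*(b)* Call $e\ne0$ *admissible* if, for some $L$, all the functions $s\mapsto f(y+se)$ with $f\in\mathcal F$ and $y\in\mathbb R^d$ are completely $L$-smooth.

Write (15) in polar coordinates. For almost every unit vector $v$, it shows that $C(sv,w)e^{-Ls^2/2}$ is integrable in $s$ for large $L$. Suppose $e=Vv\ne0$. Applying (19) to translates shows that

$$s\mapsto C(sv,w)e^{-f(y+(s-u)e)}$$

is a Laplace transform for all $f$, $y$ and $u$. By Lemma 2, $e$ is admissible. So the range of $V(w)$ lies in the span of the admissible vectors, for almost every $w$.

Suppose a vector $n\ne0$ is orthogonal to this span. Then (17) gives $\mathbb Ee^{s\,n\cdot\Delta}=1$ for all real $s$, so $n\cdot\Delta=0$ almost surely. The chain started from $p^\star$ conditioned on $n\cdot\theta>0$ then never leaves that half-space, contradicting exactness. The admissible vectors therefore contain a basis. Take the largest of their constants $L$. ∎

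### D. Proof of Theorem 3

The proof is a quantitative form of Lemma 1, with oscillating perturbations in place of tilts. We need one analytic fact.

**Lemma 3 (Derivative Bound).** *Let $G$ be analytic near the closed unit disc, with values in a Hilbert space. Suppose $\|G\|\le2^m\eta$ on the disc and $\|G\|\le\eta$ on $[-1,1]$, where $m\ge1$ is an integer. Then $\|G'(0)\|\le4m\eta$.*

*Proof.* Pairing with a unit vector reduces the claim to scalar $G$. By Cauchy's estimates, the Taylor polynomial $P$ of degree $m$ is within $\eta$ of $G$ on $[-\frac12,\frac12]$. Bernstein's inequality gives $|P'(0)|\le2m\sup_{[-1/2,1/2]}|P|\le4m\eta$. ∎

Below, implied constants depend only on $K$ and $L/\mu$. Put $\ell=\log(1/\varepsilon)$ and $B=8\sqrt\ell$.

*Step 1: the hard costs.* Rescale $\theta$ so that $(\mu+L)/2=1/K$. Let $f_0=\|\theta\|^2/(2K)$, and let $\vartheta$ be the first coordinate of $\theta$. We use the costs $f_0-\log r(\vartheta)$, where $r$ is one of

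$$1,\qquad r_\lambda^{\rm c}=1+\beta_\lambda\cos\lambda\vartheta,\qquad r_\lambda^{\rm s}=1+\beta_\lambda\sin\lambda\vartheta,\qquad \beta_\lambda=\frac{c_0}{1+\lambda^2},\quad\lambda>0 .$$

For a small constant $c_0\le\frac12$, all these costs belong to $\mathcal F$.

Split the channel noise into $K$ independent equal shares. Let $X_k$ be the first coordinate of $(x_k-\theta)/K$ plus the $k$-th share. The new first coordinate is then $\vartheta+\sum_kX_k$. In Steps 1–4, all expectations take $\theta\sim\mathcal N(0,I)$.

Let $P$ be the transition kernel. Both $p^\star P^S$ and $p^\star P^{S+1}$ are within $\varepsilon$ of $p^\star$, so $\|p^\star P-p^\star\|_{\rm TV}\le2\varepsilon$. When device $k$ holds $r_k$, this gives, for bounded $\phi$,

$$\mathbb E\Big[\prod_kr_k(\vartheta)\Big(\phi\big(\vartheta+\textstyle\sum_kX_k\big)-\phi(\vartheta)\Big)\Big]=O(\varepsilon\|\phi\|_\infty). \tag{20}$$

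*Step 2: clipping.* Let all devices hold the same $r$. Since $\frac12\le r\le\frac32$, equation (20) and the Gaussian tail bound give $\Pr(|\sum_kX_k|>B/2)=O(\varepsilon)$.

Take $K+1$ copies of $X_1$, independent given $w$, and let $\Sigma_j$ be their sum without the $j$-th. Then $X_1=\frac1K\sum_j\Sigma_j-\Sigma_1$, so $|X_1|\le2\max_j|\Sigma_j|$. Hence $\Pr(|X_1|>B)=O(\varepsilon)$ for every $r$.

Let a hat denote clipping to $[-B,B]$. For complex $|z|\le1$ and a device holding $r$, put

$$U_r(z)=\mathbb E[e^{z\hat X/(4B)}|w],\qquad g(z)=e^{z\hat\vartheta/(4B)}.$$

Then $U_r(0)=1$ and $|U_r-1|<\frac13$. In (20), take $\phi(y)=e^{zy/(4B)}$ with $y$ clipped at $\pm(K+1)B$. For real $z\in[-1,1]$ this yields

$$\mathbb E\Big[g\prod_kr_kU_{r_k}\Big]=\mathbb E\Big[g\prod_kr_k\Big]+O(\varepsilon). \tag{21}$$

*Step 3: approximate multiplicativity.* Define $h_{\pm\lambda}(z,w)$ by

$$\beta_\lambda e^{\pm i\lambda\vartheta}\,U_1\,h_{\pm\lambda}=\big(r^{\rm c}_\lambda U_{r^{\rm c}_\lambda}-U_1\big)\pm i\big(r^{\rm s}_\lambda U_{r^{\rm s}_\lambda}-U_1\big).$$

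These functions are analytic in $z$, equal to $1$ at $z=0$, and $O(1+\lambda^2)$ on the disc. For real $z$, $h_{-\lambda}$ is the conjugate of $h_\lambda$. Taking linear combinations of (21) gives, for real $z$ and $j\le4$,

$$\mathbb E\Big[g\,e^{i(\lambda_1+\dots+\lambda_j)\vartheta}\big(U_1^Kh_{\lambda_1}\cdots h_{\lambda_j}-1\big)\Big]=O\Big(\varepsilon\prod_{l\le j}(1+\lambda_l^2)\Big). \tag{22}$$

Fix $0<|\lambda|\le1$ and $n=\lceil\varepsilon^{-1/6}\rceil$. For $1\le j\le n$, put $E_j=h_\lambda h_{j\lambda}-h_{(j+1)\lambda}$.

For real $z$, expand $|E_j|^2$ into four products. In each product the frequencies sum to zero, so the main terms in (22) cancel. Since $gU_1^K$ is bounded below, $\|E_j\|_2=O(\sqrt\varepsilon\,n^2)$, where $\|\cdot\|_2$ is the $L^2$ norm over $w$. Applying (22) to $|h_{j\lambda}|^2$ likewise gives $\|h_{j\lambda}\|_2=O(1)$ for $j\le n+1$.

Now telescope:

$$G:=(h_\lambda-1)\,\frac1n\sum_{j=1}^nh_{j\lambda}=\frac{h_{(n+1)\lambda}-h_\lambda}{n}+\frac1n\sum_{j=1}^nE_j .$$

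On $[-1,1]$ we have $\|G\|_2=O(1/n+\sqrt\varepsilon\,n^2)=O(\varepsilon^{1/6})$. On the disc, $\|G\|_2=O(n^2)$. Since $G'(0)=h_\lambda'(0)$, Lemma 3 gives

$$\|h_\lambda'(0)\|_2=O(\varepsilon^{1/6}\ell). \tag{23}$$

*Step 4: the jumps are small.* Let all devices hold $f_0$, and put $Z=\sum_k\hat X_k$. Then $KU_1'(0)=\mathbb E[Z|w]/(4B)$. Apply Lemma 3 to the left side of (22) with $j=1$, as a function of $z$:

$$\mathbb E\big[e^{i\lambda\vartheta}\big(Z/(4B)+h_\lambda'(0)\big)\big]=O(\varepsilon\ell).$$

By (23), the entire function $\lambda\mapsto\mathbb E[e^{i\lambda\vartheta}Z]/B$ is $O(\varepsilon^{1/6}\ell)$ on $[-1,1]$. It is $O(1)$ on the unit disc. Lemma 3 therefore gives $\mathbb E[\vartheta Z]=O(B\varepsilon^{1/6}\ell^2)$.

Next apply (20) with $\phi(y)=\min\{y^2,(K+1)^2B^2\}$. Together with Step 2 and the Gaussian tail bound, this gives $\mathbb E(\vartheta+Z)^2-\mathbb E\vartheta^2=O(\varepsilon B^2)$. Hence $\mathbb EZ^2=O(\varepsilon^{1/6}\ell^{5/2})$, and

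$$\gamma:=\mathbb E\min\Big\{1,\Big|\sum_kX_k\Big|\Big\}=O(\varepsilon^{1/12}\ell^{5/4}).$$

*Step 5: counting rounds.* Keep all costs equal to $f_0$, so that $p^\star=\mathcal N(0,I)$. Start from $p^\star$ conditioned on $\vartheta>0$. Then $p^{[s]}\le2p^\star P^s$ and $\|p^\star P^s-p^\star\|_{\rm TV}\le2s\varepsilon$.

With $\Phi$ the standard normal distribution function, the triangle inequality gives

$$\Phi(-1)-\varepsilon\le\Pr(\vartheta^{[S]}\le-1)\le\mathbb E\min\{1,|\vartheta^{[S]}-\vartheta^{[0]}|\}\le2S\gamma+4S^2\varepsilon .$$

This implies (11). ∎

### E. Proof of Theorem 4

*(a)* We have $\Phi(a)e^{a^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{a\zeta-\zeta^2/2}d\zeta$. For $L=N+1/K$, the function

$$e^{L\|\theta\|^2/2-f(\theta)}=e^{\theta^{\mathsf T}(LI-H)\theta/2}\prod_n\Phi(u_n\cdot\theta)\,e^{(u_n\cdot\theta)^2/2}$$

is therefore a product of Laplace transforms. Tilting each factor by $\theta$ gives (12), and Theorem 2 applies when $\sigma^2\le1/(KL)=1/(KN+1)$.

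Conversely, let $\sigma>0$. An invariant law of (2) is a convolution with $\mathcal N(0,\sigma^2I)$, so $\nabla^2F\preceq I/\sigma^2$. Let all $KN$ covariates equal one unit vector. Since $(-\log\Phi)''(a)\to1$ as $a\to-\infty$, we get $KN+1\le1/\sigma^2$.

*(b)* Suppose the sampler is exact. For rational $s\in[-1,1]$, let $f_s$ be the cost whose first covariate is $(s,0,\dots,0)$ and whose other covariates vanish. Use the notation of Appendix A with reference cost $f_0$, indexed by $s$. Then $r_s(y)=2/(1+e^{-sy_1})$, and

$$r_s+r_{-s}=2,\qquad r_s\,r_{s'}\,r_{-s-s'}=r_{-s}\,r_{-s'}\,r_{s+s'}\quad(|s+s'|\le1).$$

Since $K\ge6$, Lemma 1 transfers both identities to the $R_s$. The second shows that $\log(R_s/R_{-s})$ is additive in $s$, so it equals $s\tau(t,w)$ for some $\tau$. The first then gives

$$A_s\,(1+e^{-s\tau})=2A_0 . \tag{24}$$

Fix $w$ outside the exceptional null set, and restrict $t$ to a line $t=zv$ with $v\in\mathbb R^d$. Each $A_s$ extends to an entire function of $z$. For every integer $m\ge1$, the meromorphic function $A_1/A_{-1}$ is the $m$-th power of $A_{1/m}/A_{-1/m}$. It therefore has no zeros or poles. So $\tau$ extends to an entire function, and (24) holds on $\mathbb C$.

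Suppose $\tau$ is not constant. By Picard's theorem, $\tau(z_0)=i\pi/s_0$ for some $z_0$ and some irrational $s_0\in(0,1)$. By the open mapping theorem, every neighborhood of $z_0$ contains a point where $\tau=i\pi/s$ with $s\in(0,1)$ rational. By (24), $A_0$ vanishes at all these points. Thus $A_0\equiv0$, which contradicts $A_0(0)>0$.

Hence $\tau$ does not depend on $t$, and by (24) neither does $R_1$. Since $M_{f_1}/M_{f_0}$ is proportional to $R_1$ and equals one at $t=0$, we have $M_{f_1}=M_{f_0}$. The costs $f_0$ and $f_1$ thus produce the same message law for almost every $w$. The posterior for $(f_0,\dots,f_0)$ is then invariant when all devices hold $f_1$, which contradicts exactness. ∎
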